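\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mc}{\mathcal}
\newcommand{\Kkf}{K_{\mathrm{kf}}}

\title{\bf One Inequality Yields the Accuracy-Robustness Trade-off\\
for Constant-Gain Filters of Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of a theorem of
Al~Makdah, Katewa, and Pasqualetti on constant-gain filters for stable
linear systems with nonsingular measurement noise. The theorem identifies,
for each error level between those of the Kalman gain and the zero gain,
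the filter least sensitive to the measurement noise covariance. It also
states that this least sensitivity decreases strictly as the allowed error
grows. We derive both statements from one inequality, obtained by
completing a square. The proof takes no derivative with respect to the
gain, uses no constrained optimality conditions or convex reformulation,
and quotes no result on Riccati equations. The same square also shows that
the trade-off is strict at every feasible error level when the system has
an eigenvalue on the unit circle, provided that a stabilizing gain exists
and the system is stabilizable from the process noise.
\end{abstract}

\section{Introduction}\label{sec:intro}
A filter that processes the output of a learned perception map is tuned to
noise statistics that were themselves estimated from data. Its designer
must therefore consider two quantities: the error under the nominal
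statistics, and the rate at which the error grows when the sensor becomes
noisier. Al~Makdah, Katewa, and Pasqualetti \cite{AKP} showed that these
quantities conflict for constant-gain filters of stable linear systems.
They described the best compromises by a family of Riccati equations
\cite[Theorem 3.3]{AKP}, and concluded that the trade-off is strict
\cite[Theorem 3.5]{AKP}.

The underlying minimization is not convex in the gain. The proof in
\cite{AKP} computes the gradients of both quantities, solves the
Karush-Kuhn-Tucker (KKT) conditions, appeals to Riccati theory, computes
the Hessian of the Lagrangian, and then passes from local to global
optimality. In this paper we replace these steps with a global lower bound
on the Lagrangian. The bound has a quadratic remainder whose constant does
not depend on the multiplier. For this reason it proves both that the
candidate gain is optimal and that the required multiplier exists.

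\smallskip\noindent
\textbf{Related work.} Trade-offs for filters have also been studied under
parameter uncertainty \cite{XM} and additive attacks \cite{ZLHM}. These
works measure robustness differently, and we know of no second published
proof of the theorem of \cite{AKP}.

The closest general results concern linear-quadratic control with several
objectives. There, a weighted sum of costs is again a linear-quadratic
cost, and a convex reformulation shows that weighted sums reach the whole
Pareto frontier \cite{Mak,KR}; see also \cite[Lemma 1 and Theorem 1]{JSS}.
Alternatively, a multiplier can be located by continuity, as in
risk-constrained control \cite{TKRP,ZYB}. For positive definite weights,
quantitative continuity is obtained in \cite{JSS} from the perturbation
theory of Riccati equations. We borrow the weighted sum and the idea of
locating the multiplier by continuity, but need neither convexification nor
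perturbation theory.

Our elementary tools are classical. Completion of squares, the monotone
Riccati iteration, and the eigenvector test for stability belong to the
standard theory of the Kalman filter \cite{AM}. Lemma~\ref{lem:growth} is a
compact form of that theory, and we prove it in full. Related formulas for
the difference of two costs appear in \cite{FGKM,KMKK}. Adding two
optimality inequalities to obtain monotonicity is done in \cite{AKP,TKRP},
without the quadratic remainder. That quadratic growth makes minimizers
H\"older continuous is a familiar principle of parametric optimization
\cite{BS}. Finally, Section~\ref{sec:unit} uses a damped form of Hewer's
gain update \cite{Hew}.

\smallskip\noindent
\textbf{Paper contributions.} Our main contribution is a simpler proof of
\cite[Theorems 3.3 and 3.5]{AKP} under the original hypotheses. It includes
the solvability of the Riccati equation, the existence of the multiplier,
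the uniqueness of the optimal gain, and both endpoints of the error
interval. As a supplement, we show that the strict trade-off alone can be
proved without solving a Riccati equation or introducing a multiplier. This
argument needs only a stabilizing gain and stabilizability from the process
noise. Under these assumptions it covers eigenvalues on the unit circle, a
case deferred in \cite[Remark 3]{AKP}.

\smallskip\noindent
\textbf{Paper's organization.} Section~\ref{sec:setup} states the problem
and two elementary identities. Section~\ref{sec:main} proves the theorem of
\cite{AKP}. Section~\ref{sec:unit} presents the supplement, on which the
main proof does not depend, and Section~\ref{sec:conclusion} closes the
paper.

\smallskip\noindent
\textbf{Notation.} Symmetric matrices are compared in the positive
semidefinite order. We write $\rho(\cdot)$ for the spectral radius,
$\Tr(\cdot)$ for the trace, $\|\cdot\|$ for the Frobenius norm, $I_n$ for
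the identity of size $n$, and $z^{\mathsf H}$ for the conjugate transpose
of a complex vector $z$.

\section{Problem setup and preliminary identities}\label{sec:setup}
Following \cite{AKP}, we study the system and filter
\begin{align*}
  x(t+1)&=Ax(t)+w(t), \qquad y(t)=Cx(t)+v(t),\\
  \hat x(t+1)&=A\hat x(t)+K[y(t+1)-CA\hat x(t)],
\end{align*}
where $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^m$. The noises $w$ and $v$
are white, zero-mean, Gaussian, and independent of each other and of
$x(0)$. Their covariances are $Q\ge0$ and $R>0$. Except in
Section~\ref{sec:unit}, we assume $\rho(A)<1$. Let $B_K=I_n-KC$ and
$A_K=B_KA$. The admissible gains form the open set
$\mc K=\{K:\rho(A_K)<1\}$.

Recall that, if $\rho(F)<1$, then
\begin{equation}\label{eq:lyap}
  D=FDF^\T+N
  \quad\Longleftrightarrow\quad
  D=\sum_{i\ge0}F^iN(F^\T)^i .
\end{equation}
In particular, $N\ge0$ implies $D\ge N$. For a pair of covariances $U\ge0$
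and $V>0$, define
\[
  \Phi_K(Y)=A_KYA_K^\T+B_KUB_K^\T+KVK^\T .
\]
For $K\in\mc K$ this map has a unique fixed point $\Pi_K(U,V)$, written
$\Pi_K$ when the pair is understood. The fixed point is linear in $(U,V)$.
It is continuous in $K\in\mc K$, because it solves a nonsingular linear
system whose coefficients are polynomial in $K$.

The steady-state covariance of $x-\hat x$ is $\Pi_K(Q,R)$. The \emph{error}
and the \emph{sensitivity} of the gain $K$ are
\[
  \mc P(K)=\Tr\Pi_K(Q,R), \qquad
  \mc S(K)=\Tr\Big[\frac{d}{dR}\mc P(K)\Big],
\]
and the problem posed in \cite{AKP} is
\begin{equation}\label{eq:prob}
  \mc S^*(\delta)=\min\{\mc S(K):K\in\mc K,\ \mc P(K)\le\delta\}.
\end{equation}

We need one more identity. For $X\ge0$, let
\begin{equation}\label{eq:gain}
  W=CXC^\T+V,\qquad G=XC^\T W^{-1},\qquad f(X)=X-GWG^\T .
\end{equation}
Then, for every $K\in\mathbb R^{n\times m}$,
\begin{equation}\label{eq:square}
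  B_KXB_K^\T+KVK^\T=f(X)+(K-G)W(K-G)^\T ,
\end{equation}
since both sides expand to $X-KCX-XC^\T K^\T+KWK^\T$. If $X=AYA^\T+U$, then
the left side of \eqref{eq:square} is $\Phi_K(Y)$.

\section{Accuracy vs robustness trade-off for stable systems}
\label{sec:main}
We first express the sensitivity as an estimation error.

\begin{lemma}\label{lem:sens}
\textbf{(Sensitivity as an error)}
For $K\in\mc K$ and $\lambda\ge0$,
\[
  \mc S(K)=\Tr\Pi_K(0,I_m),\qquad
  \mc S(K)+\lambda\mc P(K)=\Tr\Pi_K(\lambda Q,I_m+\lambda R).
\]
\end{lemma}
\begin{proof}
The trace of the gradient with respect to $R$ is the derivative in the
direction $I_m$. Both formulas thus follow from the linearity of $\Pi_K$.
\end{proof}

\begin{lemma}\label{lem:growth}
\textbf{(Quadratic growth of the covariance)}
Let $\rho(A)<1$, $U\ge0$, and $V>0$. The Riccati equation
\begin{equation}\label{eq:ric}
  X=Af(X)A^\T+U
\end{equation}
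has exactly one solution $X\ge0$. Its gain $G$ in \eqref{eq:gain} belongs
to $\mc K$ and satisfies $X=A\Pi_GA^\T+U$ and
\begin{equation}\label{eq:growth}
  \Pi_K\ge\Pi_G+(K-G)V(K-G)^\T\qquad\text{for all }K\in\mc K.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Existence:} The matrix $f(X)$ is the least value over $K$ of the left
side of \eqref{eq:square}. That side is positive semidefinite, is
nondecreasing in $X$, and equals $X$ at $K=0$. Hence $f$ is nondecreasing
and $0\le f(X)\le X$. The iterates of the continuous map
$X\mapsto Af(X)A^\T+U$, started at $0$, are therefore nondecreasing and
bounded by $\sum_{i\ge0}A^iU(A^\T)^i$. Their limit solves \eqref{eq:ric}.

\emph{Stability:} Let $X\ge0$ be any solution, and let $Y=f(X)\ge0$. Since
$X=AYA^\T+U$, identity \eqref{eq:square} reads
\begin{equation}\label{eq:step}
  \Phi_K(Y)=Y+(K-G)W(K-G)^\T .
\end{equation}
In particular, $\Phi_G(Y)=Y$. If $z^{\mathsf H}A_G=\nu z^{\mathsf H}$ with
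$z\ne0$ and $|\nu|\ge1$, then
\begin{equation}\label{eq:eig}
  z^{\mathsf H}(B_GUB_G^\T+GVG^\T)z=(1-|\nu|^2)\,z^{\mathsf H}Yz\le0 .
\end{equation}
Thus $z^{\mathsf H}G=0$, and
$z^{\mathsf H}A=z^{\mathsf H}A_G=\nu z^{\mathsf H}$, which contradicts
$\rho(A)<1$. So $G\in\mc K$ and $Y=\Pi_G$.

\emph{Growth and uniqueness:} For $K\in\mc K$, subtracting \eqref{eq:step}
from $\Phi_K(\Pi_K)=\Pi_K$ gives
\[
  \Pi_K-Y=A_K(\Pi_K-Y)A_K^\T+(K-G)W(K-G)^\T .
\]
Now \eqref{eq:growth} follows from \eqref{eq:lyap} and $W\ge V$. It shows
that $Y$ is the least element of $\{\Pi_K:K\in\mc K\}$. This determines
$Y$, and hence $X=AYA^\T+U$.
\end{proof}

We call $G$ \emph{the gain of the pair} $(U,V)$. The steady-state Kalman
gain $\Kkf$ is, by definition, the gain of $(Q,R)$. For
$0\le\lambda<\infty$, let $K_\lambda$ be the gain of
$(\lambda Q,I_m+\lambda R)$. Explicitly,
\begin{equation}\label{eq:opt}
  K_\lambda=XC^\T(CXC^\T+I_m+\lambda R)^{-1},
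\end{equation}
where $X\ge0$ is the unique solution of
\[
  X=AXA^\T-AXC^\T(CXC^\T+I_m+\lambda R)^{-1}CXA^\T+\lambda Q .
\]
This is the gain $K^*(\lambda)$ of \cite{AKP}. For $\lambda=0$ we have
$X=0$, so $K_0=0$. Set $K_\infty=\Kkf$ and
$\mc P^*(\lambda)=\mc P(K_\lambda)$.

Taking traces in \eqref{eq:growth} and using Lemma~\ref{lem:sens} gives the
inequality of the title: for all $K\in\mc K$ and $0\le\lambda<\infty$,
\begin{equation}\label{eq:key}
  \boxed{\;\mc S(K)+\lambda\mc P(K)\;\ge\;
  \mc S(K_\lambda)+\lambda\mc P(K_\lambda)+\|K-K_\lambda\|^2 .\;}
\end{equation}
Its counterpart for the pair $(Q,R)$, with $r>0$ the least eigenvalue of
$R$, is
\begin{equation}\label{eq:keyinf}
  \mc P(K)\ge\mc P(\Kkf)+r\|K-\Kkf\|^2 .
\end{equation}

\begin{theorem}\label{thm:gain}
\textbf{(Least sensitive gain)}
Let $\rho(A)<1$ and $\delta\in[\mc P(\Kkf),\mc P(0)]$. There is
$\lambda\in[0,\infty]$ with $\mc P^*(\lambda)=\delta$, and it is finite if
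$\delta>\mc P(\Kkf)$. For any such $\lambda$, the gain $K_\lambda$ is the
unique global minimizer of \eqref{eq:prob}.
\end{theorem}
\begin{proof}
\emph{Existence of $\lambda$:} Let $\lambda,\mu\in[0,\infty)$. Write
\eqref{eq:key} for $\lambda$ with $K=K_\mu$, and for $\mu$ with
$K=K_\lambda$. The sum of the two inequalities is
\begin{equation}\label{eq:swap}
  2\|K_\lambda-K_\mu\|^2\le
  (\mu-\lambda)\big(\mc P^*(\lambda)-\mc P^*(\mu)\big).
\end{equation}
Hence $\mc P^*$ is nonincreasing, with values in $[0,\mc P(0)]$, and the
right side is at most $|\mu-\lambda|\,\mc P(0)$. It follows that
$K_\lambda$, and with it $\mc P^*(\lambda)$, is continuous on $[0,\infty)$.
Next, \eqref{eq:keyinf} and \eqref{eq:key} with $K=\Kkf$ give, for
$\lambda>0$,
\begin{equation}\label{eq:limit}
  \mc P(\Kkf)\le\mc P^*(\lambda)\le\mc P(\Kkf)+\mc S(\Kkf)/\lambda .
\end{equation}
By the intermediate value theorem, $\mc P^*$ takes every value in
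$(\mc P(\Kkf),\mc P(0)]$ at a finite $\lambda$. It takes the value
$\mc P(\Kkf)$ at $\lambda=\infty$.

\emph{Optimality:} Let $K\in\mc K$ satisfy
$\mc P(K)\le\delta=\mc P(K_\lambda)$. If $\lambda<\infty$, then
\eqref{eq:key} gives $\mc S(K)\ge\mc S(K_\lambda)+\|K-K_\lambda\|^2$. If
$\lambda=\infty$, then \eqref{eq:keyinf} gives $K=\Kkf$.
\end{proof}

The next result recovers \cite[Corollary 3.4]{AKP}. It is not needed for
the trade-off.

\begin{corollary}\label{cor:mono}
\textbf{(Dependence on the multiplier)}
Let $\rho(A)<1$. Then $K_\lambda\to\Kkf$ as $\lambda\to\infty$. If
$\mc P(\Kkf)<\mc P(0)$, then $\mc P^*$ is strictly decreasing on
$[0,\infty]$, so the multiplier in Theorem~\ref{thm:gain} is unique.
\end{corollary}
\begin{proof}
The limit follows from \eqref{eq:keyinf} and \eqref{eq:limit}. If the
nonincreasing function $\mc P^*$ is not strictly decreasing, then it takes
equal values at two finite points $\lambda\ne\mu$. By \eqref{eq:swap},
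$K_\lambda=K_\mu=:G$. For this fixed $G$, consider the linear map
\[
  E(U,V)=B_GXC^\T-GV,\qquad\text{where } X=A\Pi_G(U,V)A^\T+U .
\]
The equation $E(U,V)=0$ says that $G=XC^\T(CXC^\T+V)^{-1}$. It holds when
$G$ is the gain of $(U,V)$, by Lemma~\ref{lem:growth}. Conversely, if it
holds, then $\Pi_G=\Phi_G(\Pi_G)=f(X)$ by \eqref{eq:square}, so $X$ solves
\eqref{eq:ric} and $G$ is the gain of $(U,V)$. Now $E(0,I_m)+sE(Q,R)$
vanishes at $s=\lambda$ and at $s=\mu$, so both coefficients vanish. Thus
$G=K_0=0$ and $G=\Kkf$, which gives $\mc P(\Kkf)=\mc P(0)$.
\end{proof}

\begin{theorem}\label{thm:trade}
\textbf{(Strict trade-off)}
Let $\rho(A)<1$. Then $\mc S^*$ is strictly decreasing on
$[\mc P(\Kkf),\mc P(0)]$.
\end{theorem}
\begin{proof}
Let $\delta_1<\delta_2$ lie in this interval. By Theorem~\ref{thm:gain},
the corresponding minimizers have errors exactly $\delta_1$ and $\delta_2$,
so they differ. The first is feasible at level $\delta_2$, where the second
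is the only minimizer. Hence $\mc S^*(\delta_1)>\mc S^*(\delta_2)$.
\end{proof}

\begin{remark}
\textbf{(Comparison with earlier arguments)}
The only matrix expansion above is \eqref{eq:square}. It replaces the
adjoint Lyapunov equation, the two gradients, and the two second
differentials of \cite{AKP}. Because \eqref{eq:key} is a global sufficient
condition, there is no constraint qualification to check, and no need to
know beforehand that a minimizer exists. Quoting the optimality of the
Kalman filter for the weighted sum would still leave one to show that every
error level is reached. Here this follows from adding \eqref{eq:key} to
itself. That step takes the place of a convex reformulation, or of a study
of how the Riccati solution depends on $\lambda$.
\end{remark}

We end the section with an example showing that the two provisos in our
statements are necessary.

\begin{example}
\textbf{(Kalman endpoint and degenerate interval)}
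Let $n=m=1$, $A=0$, and $C=Q=R=1$. Then $\mc P(K)=(1-K)^2+K^2$,
$\mc S(K)=K^2$, and $\Kkf=1/2$. Theorem~\ref{thm:gain} gives
\[
  K_\lambda=\frac{\lambda}{1+2\lambda},\qquad
  \mc S^*(\delta)=\tfrac14\big(1-\sqrt{2\delta-1}\big)^2
  \quad\text{for }\tfrac12\le\delta\le1 .
\]
No finite multiplier reaches $\delta=1/2$, so $\lambda=\infty$ must be
allowed, as is also observed in \cite{AKP}. If instead $Q=0$, then
$K_\lambda=0$ for all $\lambda$. The error interval is then a single point
and $\mc P^*$ is constant. Thus the condition $\mc P(\Kkf)<\mc P(0)$, which
is implicit in \cite[Corollary 3.4]{AKP}, cannot be dropped from
Corollary~\ref{cor:mono}.
\end{example}

\section{Accuracy vs robustness trade-off without open-loop stability}
\label{sec:unit}
In this section we drop the assumption $\rho(A)<1$ and prove the trade-off
directly from \eqref{eq:square}. Section~\ref{sec:setup} and
Lemma~\ref{lem:sens} remain valid. Recall that $(A,Q^{1/2})$ is
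stabilizable if no $z\ne0$ satisfies $z^{\mathsf H}Qz=0$ and
$z^{\mathsf H}A=\nu z^{\mathsf H}$ with $|\nu|\ge1$.

\begin{theorem}\label{thm:unit}
\textbf{(Trade-off for stabilizable systems)}
Let $(A,Q^{1/2})$ be stabilizable, let $\delta_1<\delta_2$, and suppose that
some $K\in\mc K$ has $\mc P(K)\le\delta_1$. Then the minimum in
\eqref{eq:prob} is attained at both levels. Moreover,
$\mc S^*(\delta_2)<\mc S^*(\delta_1)$ unless both of the following hold:
\begin{enumerate}
\item[(i)] some gain with error at most $\delta_1$ minimizes $\mc S$ over
  all of $\mc K$;
\item[(ii)] $A$ has no eigenvalue on the unit circle.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Attainment:} Take $(U,V)=(Q,R)$ and $\delta\ge\delta_1$. Consider all
pairs of matrices $(K,Y)$ with $Y\ge0$, $\Tr Y\le\delta$, and
$\Phi_K(Y)=Y$. They form a closed set, which is bounded because
$KRK^\T\le Y$. For such a pair, let $z^{\mathsf H}A_K=\nu z^{\mathsf H}$
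with $|\nu|\ge1$. The computation \eqref{eq:eig}, with $K$ in place of $G$,
gives $z^{\mathsf H}K=0$, and then $z^{\mathsf H}Qz=0$ and
$z^{\mathsf H}A=\nu z^{\mathsf H}$. Hence $z=0$. Therefore $K\in\mc K$ and
$Y=\Pi_K$, so the gains that occur in these pairs are exactly the feasible
ones. The feasible set is thus compact and nonempty, and $\mc S$ attains
its minimum on it.

\emph{Strictness:} Clearly $\mc S^*(\delta_2)\le\mc S^*(\delta_1)$. Suppose
that equality holds, and let $K$ be a minimizer at level $\delta_1$. Since
$\mc P(K)<\delta_2$, the gain $K$ is a local minimizer of $\mc S$ on
$\mc K$. Take now $(U,V)=(0,I_m)$, $Y=\Pi_K$, and $X=AYA^\T$. Define $W$
and $G$ by \eqref{eq:gain}, and let $N=(K-G)W(K-G)^\T$. Identity
\eqref{eq:square} gives $Y=f(X)+N$ and, for every $L\in\mc K$,
\begin{equation}\label{eq:diff}
  \Pi_L-Y=A_L(\Pi_L-Y)A_L^\T+(L-G)W(L-G)^\T-N .
\end{equation}
For $L=G+\theta(K-G)$ with $\theta<1$ close to $1$, this and
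\eqref{eq:lyap} yield $\mc S(L)\le\mc S(K)-(1-\theta^2)\Tr N$. Local
minimality forces $N=0$, that is, $K=G$. Then \eqref{eq:diff} gives
$\mc S(L)\ge\mc S(K)$ for all $L\in\mc K$, which proves (i).

Finally, $Y=f(X)=AYA^\T-KWK^\T$. If $z^{\mathsf H}A=\nu z^{\mathsf H}$ with
$z\ne0$ and $|\nu|=1$, this equation gives $z^{\mathsf H}K=0$. Then
$z^{\mathsf H}A_K=\nu z^{\mathsf H}$, contrary to $K\in\mc K$. This proves
(ii).
\end{proof}

If $A$ is stable, then $\mc S(K)\ge\|K\|^2$ shows that $0$ is the only
minimizer of $\mc S$. Condition (i) then fails for $\delta_1<\mc P(0)$, and
we recover Theorem~\ref{thm:trade} without using the formula
\eqref{eq:opt} for the optimal gain.

Theorem~\ref{thm:unit} also applies to the camera-equipped vehicle examined
numerically in \cite[Section IV]{AKP}. Each of its two coordinates has
\[
  A=\begin{bmatrix}1&T_s\\0&1\end{bmatrix},\qquad
  C=\begin{bmatrix}1&0\end{bmatrix},
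\]
with sampling time $T_s>0$. The gain $K=[\,1\;\;1/T_s\,]^\T$ on each
coordinate makes $A_K$ nilpotent, so $\mc K$ is nonempty. Since $1$ is an
eigenvalue of $A$, for any $Q>0$ and $R>0$ the least sensitivity of the
vehicle's estimator is strictly decreasing over all feasible error levels.

\section{Conclusion and future work}\label{sec:conclusion}
For stable systems, inequality \eqref{eq:key} and its endpoint form
\eqref{eq:keyinf} account for the theorem of \cite{AKP}. Used once, the
inequality shows that the Riccati gain is the unique optimum. Used twice,
it shows that this gain is continuous in the multiplier, so that every
error level is reached. The square behind it also gives a strict trade-off
for systems with eigenvalues on the unit circle, when a stabilizing gain
exists and $(A,Q^{1/2})$ is stabilizable.

Our results concern the estimator only. The closed-loop trade-off observed
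numerically in \cite{AKP}, where the controller gain also varies, is not
treated here. It would be of interest to know whether a similar inequality
governs it.

\end{document}
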